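\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EL}{\mathcal{EL}}
\newcommand{\ELb}{\mathcal{EL}^{\bowtie}}
\newcommand{\ELr}{\mathcal{EL}^{\bowtie}_{\mathit{reg}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\If}{\mathfrak{I}}
\newcommand{\Jf}{\mathfrak{J}}
\newcommand{\up}{{\uparrow}}
\newcommand{\reg}{\mathsf{reg}}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\spn}{\mathsf{span}}
\newcommand{\coNP}{\textup{\textsc{coNP}}}
\newcommand{\PSpace}{\textup{\textsc{PSpace}}}
\newcommand{\ExpTime}{\textup{\textsc{ExpTime}}}

\title{Short Proofs of the Complexity Bounds for\\ Concept Interpolation in $\EL$}
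\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concept interpolation fills gaps in an ontology by transferring the natural properties of two concepts to the concepts between them. Ib\'a\~nez-Garc\'ia, Guti\'errez-Basulto and Schockaert added this mechanism to the description logic $\EL$. Their main result is that subsumption becomes \coNP-complete under a feature-enriched semantics, and \PSpace-hard under a geometric semantics with non-interference assertions and unrestricted finite dimension. We give short, self-contained proofs of both statements. The upper bound follows from lifting an interpretation to sets of individuals, and needs neither a normal form nor a completion algorithm. The geometric lower bound follows from interpreting concepts as linear subspaces, and starts directly from Turing machines. With two more concept names, the same reduction gives \ExpTime-hardness. The conjectured \PSpace{} upper bound for the geometric semantics therefore fails unless $\PSpace=\ExpTime$.
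\end{abstract}

\section{Introduction}

Description logic (DL) ontologies record what is known about the concepts of a domain, but they rarely record all of it. One way to fill the gaps is \emph{interpolation}. Suppose that a TBox contains
\[
\textit{Violin}\sqsubseteq C \qquad \textit{Cello}\sqsubseteq C
\]
and that violas are known to lie between violins and cellos. If $C$ is a \emph{natural} concept, as opposed to an ad hoc one such as ``violin or cello'', then $\textit{Viola}\sqsubseteq C$ is a plausible conclusion.

\citet{IGS}, henceforth IGS, turned this pattern into a form of entailment. They extended $\EL$ with natural concept names and an in-between constructor, and gave two semantics. In the first, natural concepts are determined by sets of features. In the second, they are convex regions, and TBoxes may also contain non-interference assertions. Their main result is that subsumption is \coNP-complete in the first case and \PSpace-hard in the second.

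Their argument for the upper bound normalizes the TBox, shrinks the feature set by a fixpoint construction, combines a guessed feature assignment with the $\EL$ completion algorithm, and then builds a canonical model. Their geometric lower bound relies on the \PSpace-completeness of dominance in consistent generalized CP-nets \citep{GLTW}. It builds a model from polytopes, and has to recover a path of the CP-net from an arbitrary convex combination.

The aim of this paper is to replace these arguments by two elementary observations.
\begin{itemize}
\item \emph{A set of individuals can serve as an individual}, whose features are those shared by its members. This one construction produces a small certificate from a countermodel, and a countermodel from a certificate. The algorithm guesses a structure with quadratically many elements and features, and evaluates the input in it.
\item \emph{For linear subspaces, the convex hull of a union is the sum.} A computation step then becomes a linear map, and non-subsumption is witnessed by one invariant, the sum of the coordinates. No path has to be recovered and cycles do no harm, so we can start from Turing machines.
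\end{itemize}
We obtain the full result of IGS (Theorems~\ref{thm:conp} and~\ref{thm:pspace}) from the definitions. The only external fact used is that propositional validity is \coNP-hard \citep{Cook}. IGS also conjectured that the geometric problem is in \PSpace. Applying our reduction to alternating machines shows that it is \ExpTime-hard (Theorem~\ref{thm:exp}). The constructions are given in the main text and verified in full in the appendix.

\section{Background}

We first fix our notation for $\EL$.

\smallskip\noindent\textbf{Syntax.}
Concepts are built from $\top$ and concept names by conjunction $C\sqcap D$ and existential restriction $\exists r.C$, where $r$ is a role name. A \emph{TBox} consists of finitely many inclusions $C\sqsubseteq D$.

\smallskip\noindent\textbf{Semantics.}
A classical interpretation $\I$ has a non-empty domain $\Delta^\I$, a set $A^\I\subseteq\Delta^\I$ for each concept name $A$, and a binary relation $r^\I$ on $\Delta^\I$ for each role name $r$. We put $\top^\I=\Delta^\I$ and $(C\sqcap D)^\I=C^\I\cap D^\I$, and let $(\exists r.C)^\I$ be the set of elements with an $r$-successor in $C^\I$. The inclusion $C\sqsubseteq D$ holds in $\I$ if $C^\I\subseteq D^\I$.

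\section{In-between and Natural Concepts}

In the logic $\ELb$ of IGS, infinitely many concept names are designated as \emph{natural}. A \emph{natural concept} is built from such names using $\sqcap$ and a binary constructor $\bowtie$, where $N\bowtie N'$ stands for what lies between $N$ and $N'$. General concepts are built from $\top$, concept names and natural concepts using $\sqcap$ and $\exists r$.

The next two sections recall the two notions of model. For either of them, a \emph{countermodel} for $(\T,C,D)$ is a model of $\T$ in which $C\sqsubseteq D$ fails. We write $\T\models C\sqsubseteq D$ if there is no countermodel. \emph{Concept subsumption} is the problem of deciding this, given $\T$, $C$ and $D$.

\section{Feature-Enriched Semantics}\label{sec:feat}

\subsection{Interpretations}

Besides the interpretations of IGS, whose domains are exponential in the number of features, we use a weaker kind that can be small.

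\begin{definition}
Let $\If=(\I,\F,\pi)$, where $\I$ is a classical interpretation, $\F$ is a finite non-empty set of \emph{features}, and $\pi$ maps each $d\in\Delta^\I$ to a proper subset of $\F$. We call $\If$
\begin{itemize}
\item a \emph{feature-enriched interpretation} if every proper subset of $\F$ is a value of $\pi$;
\item a \emph{weak interpretation} if for every $f\in\F$ there is an element $e_f$ with $\pi(e_f)=\F\setminus\{f\}$.
\end{itemize}
\end{definition}

Every feature-enriched interpretation is weak. We always fix one element $e_f$ for each $f$. For a set $G\subseteq\F$ and a concept $C$, put
\[
\up G=\{d\in\Delta^\I\mid G\subseteq\pi(d)\},\qquad
\varphi(C)=\bigcap_{d\in C^\I}\pi(d),
\]
where the empty intersection is $\F$. In-between concepts are interpreted by
\[
(N\bowtie N')^\I=\up\bigl(\varphi(N)\cap\varphi(N')\bigr).
\]

\begin{definition}
A feature-enriched interpretation is a \emph{model} of $\T$ if all inclusions of $\T$ hold in it and $A^\I=\up\varphi(A)$ for each natural name $A$ occurring in $\T$. \emph{Weak models} and \emph{weak countermodels} are defined in the same way from weak interpretations.
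\end{definition}

The elements $e_f$ let us read off features. Indeed, $e_f\in\up G$ iff $f\notin G$, so the features shared by all members of $\up G$ are exactly those in $G$.

\begin{observation}\label{obs:up}
In a weak interpretation, $C^\I=\up G$ implies $\varphi(C)=G$. In particular, $\varphi(N\bowtie N')=\varphi(N)\cap\varphi(N')$.
\end{observation}

\subsection{Lifting to Sets of Individuals}

The \emph{lifting} of a weak interpretation $\If=(\I,\F,\pi)$ is the triple $\If^*=(\I^*,\F,\pi^*)$ whose domain consists of the non-empty subsets $X$ of $\Delta^\I$, with
\begin{align*}
\pi^*(X)&=\textstyle\bigcap_{d\in X}\pi(d),\\
A^{\I^*}&=\{X\mid X\subseteq A^\I\},\\
r^{\I^*}&=\{(X,Y)\mid\text{every $d\in X$ has an $r$-successor in $Y$}\}.
\end{align*}
We write $\varphi^*$ for the map $\varphi$ of $\If^*$.

\begin{lemma}\label{lem:lift}
The lifting $\If^*$ is a feature-enriched interpretation. For every concept $C$ and every non-empty $X\subseteq\Delta^\I$,
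\begin{equation}\label{eq:lift}
X\in C^{\I^*}\ \text{ iff }\ X\subseteq C^\I,
\qquad\text{and}\qquad \varphi^*(C)=\varphi(C).
\end{equation}
If $\If$ is a weak countermodel for $(\T,C_0,D_0)$, then $\If^*$ is a countermodel for $(\T,C_0,D_0)$.
\end{lemma}

\section{Geometric Semantics}

An \emph{$\ELr$ TBox} may contain, besides inclusions, \emph{non-interference assertions} $N\lessdot(A,B)$, where $N$ is a natural concept and $A,B$ are natural names.

\subsection{Interpretations}

\begin{definition}[IGS]
A \emph{geometric interpretation} of dimension $m$, over a given signature, provides a set $\reg(A)\subseteq\mathbb{R}^m$ for each concept name and a binary relation on $\mathbb{R}^m$ for each role name. For all natural names $A,B$ it also provides a map
\[
\kappa_{(A,B)}:\conv(\reg(A)\cup\reg(B))\to\reg(A)\times\reg(B),
\]
where $\conv$ is the convex hull. Whenever $\kappa_{(A,B)}(p)=(p_1,p_2)$, the point $p$ must lie on the closed segment from $p_1$ to $p_2$, and $\kappa_{(B,A)}(p)$ must be $(p_2,p_1)$.
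\end{definition}

The map $\reg$ extends to $\top$, $\sqcap$ and $\exists r$ as in a classical interpretation with domain $\mathbb{R}^m$, and $\reg(N\bowtie N')=\conv(\reg(N)\cup\reg(N'))$. An inclusion $C\sqsubseteq D$ holds if $\reg(C)\subseteq\reg(D)$. An assertion $N\lessdot(A,B)$ holds if, for every $p\in\reg(N\sqcap(A\bowtie B))$, the first component of $\kappa_{(A,B)}(p)$ is in $\reg(N)$.

A \emph{model} of $\T$ is a geometric interpretation, of any finite dimension and over a signature covering $\T$, in which all statements of $\T$ hold and all natural names denote convex sets.

\subsection{Subspace Interpretations}

Let $U,V$ be linear subspaces of $\mathbb{R}^m$. Their sum $U+V$ is convex and contains both. Moreover, each point $u+v$ of the sum is the midpoint of $2u\in U$ and $2v\in V$. This gives the following.

\begin{observation}\label{obs:sub}
Any assignment of linear subspaces to the concept names extends to a geometric interpretation such that, for all natural names $A,B$, we have $\reg(A\bowtie B)=\reg(A)+\reg(B)$, and $\kappa_{(A,B)}(p)=(p_1,p_2)$ implies $p_1+p_2=2p$.
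\end{observation}

Indeed, for each unordered pair of distinct names we choose any such decomposition of each $p$, and use it in both orders. We also put $\kappa_{(A,A)}(p)=(p,p)$.

\section{Complexity of Reasoning}

\subsection{Concept Subsumption in $\ELb$}\label{sec:conp}

We begin with the lower bound, which rests on the fact that $\bowtie$ acts as disjunction at the elements $e_f$. Let $\psi$ be a propositional formula built by $\wedge$ and $\vee$ from literals over $x_1,\dots,x_k$. Let $N_\psi$ result from $\psi$ by replacing $x_i$ and $\neg x_i$ with natural names $A_i$ and $\overline{A}_i$, and replacing $\wedge$ and $\vee$ with $\sqcap$ and $\bowtie$. We show that $\psi$ is valid iff
\begin{equation}\label{eq:taut}
\{\top\sqsubseteq A_i\bowtie\overline{A}_i\mid 1\le i\le k\}\models\top\sqsubseteq N_\psi.
\end{equation}

\begin{theorem}\label{thm:hard}
Under the feature-enriched semantics, concept subsumption in $\ELb$ is \coNP-hard, already without existential restrictions.
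\end{theorem}

For the upper bound, let $\If=(\I,\F,\pi)$ be a countermodel for $(\T,C_0,D_0)$. Let $S$ be the set of subconcepts of $\T$, $C_0$ and $D_0$, let $n=|S|$, and put
\[
\mathcal{G}=\{\varphi(C)\mid C\in S\}\cup\{\F\}.
\]
Form $\F'$ by picking one feature from each non-empty difference $G\setminus\varphi(D)$ with $G\in\mathcal{G}$ and $D\in S$. Each $D$ gives at most $n$ such differences, so $|\F'|\le n^2$. From the lifting $\If^*$, we keep only the elements in
\[
\Delta^\J=\{D^\I\mid D\in S,\ D^\I\neq\emptyset\}\ \cup\ \{\{e_f\}\mid f\in\F'\}.
\]
Let $\J$ be the restriction of $\I^*$ to $\Delta^\J$, and let $\pi'(X)=\pi^*(X)\cap\F'$.

\begin{lemma}\label{lem:small}
The triple $\Jf=(\J,\F',\pi')$ is a weak countermodel for $(\T,C_0,D_0)$.
\end{lemma}

By Lemmas~\ref{lem:lift} and~\ref{lem:small}, we have $\T\not\models C_0\sqsubseteq D_0$ iff there is a weak countermodel with at most $n^2$ features and at most $n^2+n$ elements. We can guess such a structure over the symbols of the input. We can then check it in polynomial time, by computing the extension and the features of each concept in $S$ bottom-up. Together with Theorem~\ref{thm:hard}, this proves the first half of the result of IGS.

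\begin{theorem}\label{thm:conp}
Under the feature-enriched semantics, concept subsumption in $\ELb$ is \coNP-complete.
\end{theorem}

\subsection{Concept Subsumption in $\ELr$}

We now turn to the second half.

\begin{theorem}\label{thm:pspace}
Under the geometric semantics, concept subsumption in $\ELr$ is \PSpace-hard, already without existential restrictions.
\end{theorem}

We describe computations by rewriting words of a fixed length $\ell$. Suppose we are given an alphabet $\Gamma$, a goal letter $g\in\Gamma$, a start word $s\in\Gamma^\ell$, and rules $ab\to cd$ with $a,b,c,d\in\Gamma$. A \emph{move} $\rho=(i,ab\to cd)$ consists of a position $1\le i<\ell$ and a rule. It \emph{applies} to $w\in\Gamma^\ell$ if $w_iw_{i+1}=ab$, and $\rho(w)$ is then the result of replacing these two letters by $cd$. A word is \emph{winning} if a possibly empty sequence of moves turns it into a word containing $g$. Otherwise it is \emph{losing}.

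Deciding whether $s$ is winning is \PSpace-hard. To see this, take a one-tape Turing machine that moves its head at every step, stays within $\ell$ cells, and halts on acceptance. Write a configuration as its tape contents, with the scanned letter $a$ replaced by $(q,a)$, where $q$ is the state. A transition from $(q,a)$ that writes $a'$ and enters $q'$ gives the rules $(q,a)\,b\to a'\,(q',b)$ if it moves right, and $b\,(q,a)\to(q',b)\,a'$ if it moves left, for all tape letters $b$. Identify all pairs containing the accepting state with $g$, and let $s$ be the initial configuration.

The TBox $\T$ adapts the encoding that IGS use for CP-rules. Its names $A_{j,x}$, $W_\rho$, $X_\rho$ and $Z$ are all natural. For every move $\rho=(i,ab\to cd)$, position $j$ and letter $x$, it contains
\begin{align}
A_{i,a}\sqcap A_{i+1,b}&\sqsubseteq W_\rho\bowtie X_\rho \label{ax:move}\\
W_\rho&\sqsubseteq A_{i,c}\sqcap A_{i+1,d} \label{ax:effect}\\
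A_{j,x}&\lessdot(W_\rho,X_\rho)\qquad\text{if }j\notin\{i,i+1\} \label{ax:frame}\\
X_\rho&\sqsubseteq Z \label{ax:X}\\
A_{j,g}&\sqsubseteq Z. \label{ax:goal}
\end{align}
A word $w$ is represented by the concept $C_w=A_{1,w_1}\sqcap\dots\sqcap A_{\ell,w_\ell}$. Since $\T$ and $C_s$ can be computed in polynomial time, Theorem~\ref{thm:pspace} follows from the next lemma.

\begin{lemma}\label{lem:red}
The word $s$ is winning iff $\T\models C_s\sqsubseteq Z$.
\end{lemma}

In \eqref{ax:frame}, only one end of a segment inherits letters from the point that is being decomposed. If both ends inherit them, we can also simulate universal branching.

\begin{theorem}\label{thm:exp}
Under the geometric semantics, concept subsumption in $\ELr$ is \ExpTime-hard, already without existential restrictions.
\end{theorem}

\section{Related Work}

The two logics and the statements of Theorems~\ref{thm:hard}--\ref{thm:pspace} are due to IGS. Later work by these authors extends the feature-enriched semantics to analogies \citep{SIGa} and studies a semantics based on abstract betweenness relations \citep{SIGb}. We are not aware of another proof of the complexity bounds, or of an earlier proof of Theorem~\ref{thm:exp}.

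The tools in our upper bound have well-known relatives. For $\EL$ concepts, the equivalence in \eqref{eq:lift} is essentially the flatness property of modal team semantics \citep{Vaa}, and is akin to the preservation of $\EL$ TBoxes under products \citep{LPW}. Keeping one element per subconcept is the idea behind canonical models for $\EL$ \citep{BBL}; see \citet{Sof} for an algebraic counterpart. What we add is that lifting also respects $\bowtie$ and naturalness, and supplies all the feature combinations that the semantics demands. For Theorem~\ref{thm:hard}, IGS already read $\bowtie$ as a Boolean connective. Our variant follows the usual hardness argument for distributive lattices \citep[cf.][]{HRB}.

Our upper bound also avoids a difficulty in the procedure of IGS, as described in Section~6.1 of their arXiv version. That procedure tests an inclusion $A_1\sqcap A_2\sqsubseteq B$ against the guessed features only if $A_1$ and $A_2$ are natural. Consider
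\[
A\sqsubseteq E,\qquad A\sqsubseteq C\bowtie D,\qquad E\sqcap C\sqsubseteq B,\qquad E\sqcap D\sqsubseteq B,
\]
where all names except $E$ are natural. In any model, each $e_f$ in $A^\I$ lies in $C^\I$ or $D^\I$, and hence in $B^\I$. Thus $\varphi(B)\subseteq\varphi(A)$, and $A\sqsubseteq B$ is entailed. Yet the guess that assigns $\emptyset$ to $E$ and distinct singletons to $A,B,C,D$ passes their test, and completion does not derive $A\sqsubseteq B$. Theorem~\ref{thm:conp} shows that the bound itself is unaffected.

In the geometric reduction, the pattern of \eqref{ax:move}--\eqref{ax:X} and the use of one coordinate per state come from IGS, who in turn credit \citet{SP}. Our contribution is the countermodel, in which $X_\rho$ is the kernel of a linear map and $Z$ is a hyperplane. A related \PSpace-hardness result, for betweenness combined with RCC8 constraints, is due to \citet{SL}. Alternating machines are a standard source of \ExpTime-hardness for Horn DLs \citep{KRH}, where value restrictions copy the tape much as non-interference assertions do here.

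\section{Conclusions and Future Work}

We have derived the complexity bounds for concept interpolation from two constructions: lifting to sets for the feature-enriched semantics, and subspace models for the geometric one. The latter also shows that subsumption in $\ELr$ is not in \PSpace{} unless $\PSpace=\ExpTime$. We have not obtained an upper bound for this logic. Our geometric countermodels use unbounded regions and may have exponential dimension, both of which the semantics permits. It would be interesting to know the exact complexity, and how it changes when regions must be bounded or the dimension is fixed.

\begin{thebibliography}{99}

\bibitem[Baader et~al.(2005)]{BBL}
Baader, F.; Brandt, S.; and Lutz, C. 2005. Pushing the $\EL$ envelope. In \emph{Proc.\ IJCAI}, 364--369.

\bibitem[Chandra et~al.(1981)]{CKS}
Chandra, A.~K.; Kozen, D.~C.; and Stockmeyer, L.~J. 1981. Alternation. \emph{J.\ ACM} 28(1):114--133.

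\bibitem[Cook(1971)]{Cook}
Cook, S.~A. 1971. The complexity of theorem-proving procedures. In \emph{Proc.\ STOC}, 151--158.

\bibitem[Goldsmith et~al.(2008)]{GLTW}
Goldsmith, J.; Lang, J.; Truszczy\'nski, M.; and Wilson, N. 2008. The computational complexity of dominance and consistency in CP-nets. \emph{J.\ Artif.\ Intell.\ Res.} 33:403--432.

\bibitem[Hunt et~al.(1987)]{HRB}
Hunt III, H.~B.; Rosenkrantz, D.~J.; and Bloniarz, P.~A. 1987. On the computational complexity of algebra on lattices. \emph{SIAM J.\ Comput.} 16(1):129--148.

\bibitem[Ib\'a\~nez-Garc\'ia et~al.(2020)]{IGS}
Ib\'a\~nez-Garc\'ia, Y.; Guti\'errez-Basulto, V.; and Schockaert, S. 2020. Plausible reasoning about $\EL$-ontologies using concept interpolation. In \emph{Proc.\ KR}. arXiv:2006.14437.

\bibitem[Kr\"otzsch et~al.(2013)]{KRH}
Kr\"otzsch, M.; Rudolph, S.; and Hitzler, P. 2013. Complexities of Horn description logics. \emph{ACM Trans.\ Comput.\ Log.} 14(1).

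\bibitem[Lutz et~al.(2011)]{LPW}
Lutz, C.; Piro, R.; and Wolter, F. 2011. Description logic TBoxes: Model-theoretic characterizations and rewritability. In \emph{Proc.\ IJCAI}.

\bibitem[Schockaert et~al.(2021a)]{SIGa}
Schockaert, S.; Ib\'a\~nez-Garc\'ia, Y.; and Guti\'errez-Basulto, V. 2021a. A description logic for analogical reasoning. In \emph{Proc.\ IJCAI}. arXiv:2105.04620.

\bibitem[Schockaert et~al.(2021b)]{SIGb}
Schockaert, S.; Ib\'a\~nez-Garc\'ia, Y.; and Guti\'errez-Basulto, V. 2021b. Modelling concept interpolation in description logics using abstract betweenness relations. In \emph{Proc.\ DL}, CEUR-WS vol.~2954.

\bibitem[Schockaert and Li(2018)]{SL}
Schockaert, S., and Li, S. 2018. Reasoning about betweenness and RCC8 constraints in qualitative conceptual spaces. In \emph{Proc.\ IJCAI}, 1963--1969.

\bibitem[Schockaert and Prade(2013)]{SP}
Schockaert, S., and Prade, H. 2013. Interpolative and extrapolative reasoning in propositional theories using qualitative knowledge about conceptual spaces. \emph{Artif.\ Intell.} 202:86--131.

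\bibitem[Sofronie-Stokkermans(2008)]{Sof}
Sofronie-Stokkermans, V. 2008. Locality and subsumption testing in $\EL$ and some of its extensions. In \emph{Advances in Modal Logic}, vol.~7.

\bibitem[V\"a\"an\"anen(2008)]{Vaa}
V\"a\"an\"anen, J. 2008. Modal dependence logic. In \emph{New Perspectives on Games and Interaction}. Amsterdam University Press.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection*{Proofs for Section~\ref{sec:feat}}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Each $\pi^*(X)$ is a proper subset of $\F$, since $X$ is non-empty. Each proper subset $G$ occurs, as $G=\pi^*(\{e_f\mid f\notin G\})$. So $\If^*$ is feature-enriched.

We prove \eqref{eq:lift} by induction on $C$. For each $C$, the second part follows from the first, because the non-empty subsets of $C^\I$ have union $C^\I$. The first part is immediate for $\top$, names and conjunctions.
\begin{itemize}
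\item Let $C=\exists r.D$. By induction, $X\in C^{\I^*}$ iff $X$ has an $r$-successor $Y\subseteq D^\I$. This implies $X\subseteq C^\I$. Conversely, if $X\subseteq C^\I$, then $Y=D^\I$ is non-empty and is such a successor.
\item Let $C=N\bowtie N'$. By induction, both interpretations use the same set $G=\varphi(N)\cap\varphi(N')$. Now $G\subseteq\pi^*(X)$ iff $X\subseteq\up G$.
\end{itemize}
The last equivalence, taken with $G=\varphi(A)$, also shows that the condition $A^\I=\up\varphi(A)$ passes from $\If$ to $\If^*$. Finally, by \eqref{eq:lift}, the same inclusions hold in $\If$ and in $\If^*$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:hard}}

Suppose that $\psi$ is valid, and take a model of the TBox in \eqref{eq:taut}. Since $\up G\cap\up H=\up(G\cup H)$, every natural concept $N$ over the names $A_i,\overline{A}_i$ denotes a set $\up G$, and $G=\varphi(N)$ by Observation~\ref{obs:up}. Thus $e_f\in N^\I$ iff $f\notin\varphi(N)$. It follows that
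\[
e_f\in(N\bowtie N')^\I\quad\text{iff}\quad e_f\in N^\I\text{ or }e_f\in N'^{\,\I}.
\]
Given $f$, we can therefore choose for each $i$ one of the literals $x_i,\neg x_i$ whose name holds at $e_f$. The resulting valuation satisfies $\psi$, so $e_f\in N_\psi^\I$ by monotonicity of $\wedge$ and $\vee$. As $f$ was arbitrary, $\varphi(N_\psi)=\emptyset$, and $N_\psi^\I=\up\emptyset=\Delta^\I$.

Conversely, let a valuation falsify $\psi$. Take one feature and one element $d$, with $\pi(d)=\emptyset$, and put $d$ in exactly the names of the true literals. This interpretation is feature-enriched. Both subsets of its domain have the form $\up G$, and $\bowtie$ acts as union. It is thus a model of the TBox with $d\notin N_\psi^\I$. \qed

\subsection*{Proof of Theorem~\ref{thm:conp}}

By the argument in Section~\ref{sec:conp}, only Lemma~\ref{lem:small} remains to be shown.

\begin{proof}[Proof of Lemma~\ref{lem:small}]
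For all $G\in\mathcal{G}$ and $X\in\Delta^\J$,
\begin{equation}\label{eq:key}
G\subseteq\pi^*(X)\quad\text{iff}\quad G\cap\F'\subseteq\pi'(X).
\end{equation}
This says that $G\setminus\pi^*(X)$ meets $\F'$ whenever it is non-empty. For $X=D^\I$, that holds by the choice of $\F'$, since $\pi^*(X)=\varphi(D)$. For $X=\{e_f\}$ with $f\in\F'$, the difference is contained in $\{f\}$.

The set $C_0^\I$ is non-empty, so $\Delta^\J\neq\emptyset$. By \eqref{eq:key} with $G=\F$, each $\pi'(X)$ is a proper subset of $\F'$, and in particular $\F'\neq\emptyset$. Also $\pi'(\{e_f\})=\F'\setminus\{f\}$ for $f\in\F'$. Hence $\Jf$ is a weak interpretation.

Write $\varphi'$ for the map $\varphi$ of $\Jf$. We show by induction on $C\in S$ that
\begin{equation}\label{eq:restr}
C^\J=C^{\I^*}\cap\Delta^\J\qquad\text{and}\qquad\varphi'(C)=\varphi(C)\cap\F'.
\end{equation}
For each $C$, the second equation follows from the first and \eqref{eq:lift}. Indeed, if $C^\I=\emptyset$, both sides are $\F'$. Otherwise, every $X\in C^\J$ has $\pi^*(X)\supseteq\varphi(C)$, with equality for the element $X=C^\I$ of $C^\J$. The first equation is immediate for $\top$, names and conjunctions.
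\begin{itemize}
\item Let $C=\exists r.D$. The inclusion from left to right follows by induction. Conversely, if $X\in C^{\I^*}\cap\Delta^\J$, then $X\subseteq C^\I$. So $D^\I$ is non-empty and is an $r$-successor of $X$. It belongs to $\Delta^\J$, and by induction to $D^\J$.
\item Let $C=N\bowtie N'$. By Observation~\ref{obs:up}, the set $G=\varphi(N)\cap\varphi(N')$ is in $\mathcal{G}$. By induction, $\varphi'(N)\cap\varphi'(N')=G\cap\F'$. Now apply \eqref{eq:key}.
\end{itemize}
By Lemma~\ref{lem:lift}, $\If^*$ is a model of $\T$. By \eqref{eq:restr}, the inclusions of $\T$ hold in $\Jf$. For a natural name $A$ in $\T$ and $X\in\Delta^\J$, we have $X\in A^\J$ iff $\varphi(A)\subseteq\pi^*(X)$, which by \eqref{eq:key} and \eqref{eq:restr} is equivalent to $\varphi'(A)\subseteq\pi'(X)$. Finally, the element $C_0^\I$ lies in $C_0^\J$ but not in $D_0^\J$, because $C_0^\I\not\subseteq D_0^\I$.
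\end{proof}

\subsection*{Proof of Theorem~\ref{thm:pspace}}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
($\Rightarrow$) Fix a model of $\T$. We show that $C_w\sqsubseteq Z$ holds for every winning word $w$, by induction on the number of moves needed. If $w$ contains $g$, use \eqref{ax:goal}. Otherwise, some move $\rho$ applies to $w$ such that $C_{\rho(w)}\sqsubseteq Z$ holds. Let $p\in\reg(C_w)$. By \eqref{ax:move}, the pair $(p_1,p_2)=\kappa_{(W_\rho,X_\rho)}(p)$ is defined. By \eqref{ax:effect} and \eqref{ax:frame}, $p_1\in\reg(C_{\rho(w)})\subseteq\reg(Z)$. By \eqref{ax:X}, $p_2\in\reg(Z)$. Convexity gives $p\in\reg(Z)$.

($\Leftarrow$) Suppose that $s$ is losing. Take the real coordinate space with one basis vector $u_w$ for each losing word $w$. Moves take losing words to losing words, so each move $\rho=(i,ab\to cd)$ defines a linear map by
\[
L_\rho u_w=\begin{cases}u_{\rho(w)}&\text{if $\rho$ applies to $w$,}\\ u_w&\text{otherwise.}\end{cases}
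\]
Apply Observation~\ref{obs:sub} to the subspaces
\begin{align*}
\reg(A_{j,x})&=\spn\{u_w\mid w_j=x\}, &
\reg(X_\rho)&=\ker L_\rho,\\
\reg(W_\rho)&=\spn\{u_w\mid w_iw_{i+1}=cd\}, &
\reg(Z)&=\{p\mid\text{the coordinates of $p$ sum to }0\}.
\end{align*}
The map $L_\rho$ fixes $\reg(W_\rho)$ pointwise: if $\rho$ applies to a word that already has $cd$ at positions $i,i+1$, it leaves that word unchanged. We check the statements of $\T$ in order.
\begin{itemize}
\item[\eqref{ax:move}] The left-hand side is spanned by the $u_w$ such that $\rho$ applies to $w$. For $p$ in this span, $L_\rho p\in\reg(W_\rho)$, and hence $L_\rho(p-L_\rho p)=0$. So $p\in\reg(W_\rho)+\reg(X_\rho)$.
\item[\eqref{ax:effect}] This holds by definition.
\item[\eqref{ax:frame}] Let $\kappa_{(W_\rho,X_\rho)}(p)=(p_1,p_2)$. Applying $L_\rho$ to $p_1+p_2=2p$ gives $p_1=2L_\rho p$. For $j\notin\{i,i+1\}$, the map $L_\rho$ sends $\reg(A_{j,x})$ into itself.
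\item[\eqref{ax:X}] The map $L_\rho$ preserves the sum of the coordinates, so its kernel lies in $\reg(Z)$.
\item[\eqref{ax:goal}] No losing word contains $g$, so $\reg(A_{j,g})=\{0\}$.
\end{itemize}
Since subspaces are convex, this is a model of $\T$. The vector $u_s$ lies in $\reg(C_s)$ but not in $\reg(Z)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:exp}}

Give every rule, and thereby every move, a color $k\in\{0,1\}$. A rule may have a separate copy in each color. Redefine the \emph{winning} words as the least set that contains $w$ whenever $g$ occurs in $w$, or for each color some move of that color leads from $w$ to a winning word.

Deciding whether $s$ is winning is now \ExpTime-hard. Indeed, every language in \ExpTime{} is accepted by a polynomially space-bounded alternating Turing machine \citep{CKS}. We may assume that a universal state has exactly two transitions for each scanned letter, and that rejecting states have none. Translate transitions into rules as before. Give the two universal transitions different colors, and include each existential transition in both colors. A configuration is then winning iff it has a finite accepting computation tree.

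Modify $\T$ as follows. Take two new natural names $B_0,B_1$. For each move $\rho$ of color $k$, add the conjunct $B_k$ to the left-hand side of \eqref{ax:move}. For all $j$ and $x$, also add
\begin{equation}\label{ax:branch}
\top\sqsubseteq B_0\bowtie B_1,\qquad A_{j,x}\lessdot(B_0,B_1),\qquad A_{j,x}\lessdot(B_1,B_0).
\end{equation}
We show that Lemma~\ref{lem:red} remains true.

($\Rightarrow$) We use induction on the definition of winning words, with the same base case. In the induction step, the earlier argument gives $B_k\sqcap C_w\sqsubseteq Z$ for both colors $k$. By \eqref{ax:branch}, every point of $\reg(C_w)$ lies between a point of $\reg(B_0\sqcap C_w)$ and a point of $\reg(B_1\sqcap C_w)$. It therefore lies in $\reg(Z)$.

($\Leftarrow$) For each losing word $w$, choose a color $\beta(w)$ such that no move of that color leads from $w$ to a winning word. Put $L_\rho u_w=u_{\rho(w)}$ if $\rho$ applies to $w$ and has color $\beta(w)$, and $L_\rho u_w=u_w$ otherwise. Define the subspaces as before, and let $\reg(B_k)=\spn\{u_w\mid\beta(w)=k\}$.

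The left-hand side of the modified \eqref{ax:move} is spanned by the $u_w$ such that $\rho$ applies to $w$ and has color $\beta(w)$. So the five checks above go through as before. For \eqref{ax:branch}, note that the whole space is the direct sum of $\reg(B_0)$ and $\reg(B_1)$. The components of $\kappa_{(B_0,B_1)}(p)$ thus arise from $2p$ by setting some coordinates to zero, which preserves membership in each $\reg(A_{j,x})$. If $s$ is losing, we again have a model with $u_s\in\reg(C_s)\setminus\reg(Z)$. \qed

\end{document}
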